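# The detection threshold of an arbitrary planted tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree $\Gamma$ of known shape, with $K=o(n)$ vertices, is planted in an Erdős–Rényi graph on $n$ vertices with fixed average degree. We determine when it can be detected, for every tree, up to an arbitrarily small fixed change in the average degree. Attach a Poisson Galton–Watson tree to each vertex of $\Gamma$, and let $n_*$ be the median of an explicit weighted count of subtrees of the resulting tree. Up to that change in degree, detection is feasible when $n\ll n_*$ and impossible when $n\gg n_*$. Nothing is assumed about the degrees, depth or growth of $\Gamma$.

With the same allowance on the degree, we bound the Kullback–Leibler divergence by one Galton–Watson expectation. This gives a sufficient condition for reconstruction to fail.

We then compute the phase diagram of regular caterpillars. It contains a phase that planted lines do not have: between the logarithmic and square-root regimes, the detection threshold is $n^{\gamma+o(1)}$, with $\gamma$ ranging continuously over $(0,1/2)$ as the average degree varies. All results are information-theoretic.

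## 1 Introduction

Massoulié, Stephan and Towsley [14] asked for which shapes and sizes a tree hidden in $\mathcal G(n,\lambda/n)$ can be detected or reconstructed. Their motivation was a group of attackers whose communications are mixed with ordinary traffic. They answered the question for lines and stars, and in part for $D$-ary trees. For a line, the detection threshold jumps from order $\ln n$ to order $\sqrt n$ at $\lambda=1$.

Two obstacles stand in the way of a general answer. First, the second moment of the likelihood ratio can be dominated by rare neighbourhoods of the planted tree, and then it predicts the wrong threshold. Second, the usual coupling with a branching process reaches only logarithmic depth when $\lambda>1$. A copy of $\Gamma$ can be polynomially long and can return to the planted copy many times.

We show that the branching process gives the right answer nevertheless. Our contributions, all for $K=o(n)$, are the following.

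- For every tree we identify the critical number of vertices of the ambient graph, up to an arbitrarily small fixed change in $\lambda$ (Theorem 1).
- For every tree we bound the Kullback–Leibler divergence by a Galton–Watson functional taken at any smaller density. Detection is impossible if the functional is $o(1)$, and reconstruction fails if it is $o(K)$ (Theorem 2).
- We solve regular caterpillars (Theorem 3). Adding one leaf at each vertex of a line already replaces the jump at $\lambda=1$ by a continuum of exponents.

The proofs let the number of vertices grow from $n$ to infinity while $\Gamma$ stays fixed. The derivative along this path is the Euler characteristic of an intersection of trees. Such an intersection is a forest, which gives the derivative a sign up to an error that we can control.

Section 2 discusses earlier work and Section 3 states the results. Section 4 collects general tools. Sections 5 and 6 derive the theorems from lemmas proved in the appendices.

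## 2 Related work

The closest work is [14], where impossibility of detection is proved by second moments. Chen and Li [4] treat general planted graphs at constant average degree. Under a treewidth condition that covers trees, they show that vanishing low-degree advantage implies indistinguishability after noise. Their condition is of second-moment type and is a sufficient one.

Elimelech and Huleihel [5] characterize detection of arbitrary subgraphs at constant edge density, and give further results in sparser regimes. Mossel et al. [16] and Lee et al. [13] study recovery of general subgraphs, mainly under density conditions. Addario-Berry et al. [1] find the detection threshold for a uniform spanning tree when expected edge counts are matched. For small communities at constant degree, Verzelen and Arias-Castro [17] use truncated second moments, and their bounds leave a gap. Likelihood ratios on Galton–Watson trees are central to local methods for community detection [15] and graph alignment [6].

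We borrow several ideas. Comparing the effect of a vertex with that of an edge is the cavity method, as in [2]. Cutting the planted graph by means of noise also occurs in [4]. Identity (1) below is an I-MMSE relation in the sense of [7], and the rest of Lemma 2 follows the differential-inequality approach to sharp thresholds. Proposition 10 combines size-biasing with Harris's inequality, as does the proof of Janson's inequality [10]. The moment condition for caterpillars is that of Kahane and Peyrière [11] for multiplicative cascades. Exponents governed by rare large likelihood ratios are familiar from sparse mixtures [9].

## 3 Model and main results

Let $\Gamma$ be a known tree with $K\ge2$ vertices. An *embedding* of one graph in another is an injective map on vertices that sends edges to edges. Under $\mathbb P_0$ the observed graph is $\mathcal G(n,\lambda/n)$. Under $\mathbb P_1$ it is the union of such a graph with an independent, uniformly placed copy of $\Gamma$.

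Write $\mathrm{TV}(n,\lambda)$ for the total variation distance and $\mathrm{KL}(n,\lambda)$ for $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. Limits are taken along sequences of pairs $(n,\Gamma)$ with $n\to\infty$ and $K=o(n)$. Average degrees are fixed.

Detection is **feasible** if $\mathrm{TV}\to1$ and **impossible** if $\mathrm{TV}\to0$. The **overlap** of an estimator that returns $K$ vertices is the expected number of planted vertices among them. Reconstruction **fails** if every estimator has overlap $o(K)$.

Let $\Gamma^\lambda$ be obtained by making each vertex of $\Gamma$ the root of an independent Galton–Watson tree with offspring law $\mathrm{Poi}(\lambda)$. Fix $s\in(0,1)$. Let $\Gamma_s$ be obtained from $\Gamma$ by deleting each edge independently with probability $s$, and call its components *clusters*. For a forest $F$ with $e(F)$ edges, set
$$\rho(F)=\lambda^{-e(F)}\sum_{\iota}\mathbb P\big(\text{every component of }\iota(F)\text{ is a cluster of }\Gamma_s\big),$$
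where $\iota$ ranges over embeddings of $F$ in $\Gamma$. The empty forest has weight $1$.

**Definition.** The *critical size* $n_*=n_*(\Gamma,\lambda,s)$ is any median of
$$Z(\Gamma^\lambda)=\sum_{c}\rho(c),$$
where $c$ ranges over the subtrees of $\Gamma^\lambda$ that contain a vertex of $\Gamma$.

This definition involves neither $n$ nor a graph with cycles. At $s=0$ the sum would count the embeddings of $\Gamma$ in $\Gamma^\lambda$ that touch $\Gamma$, divided by $\lambda^{K-1}$.

**Theorem 1 (Detection of arbitrary trees).** Fix $\lambda>0$ and $s\in(0,1)$, and consider any sequence of trees with $K=o(n)$.

1. If $n/n_*\to0$, detection is feasible at every average degree $\mu<\lambda$.
2. If $n/n_*\to\infty$, detection is impossible at every average degree $\mu>\lambda/(1-s)$.

The theorem is silent on the window $[\lambda,\lambda/(1-s)]$, which can be made as narrow as we wish.

Next, let $\mathcal T$ be a $\mathrm{Poi}(\lambda)$ Galton–Watson tree. For $i\in\Gamma$, let $W_i$ be $\lambda^{-(K-1)}$ times the number of embeddings of $\Gamma$ in $\mathcal T$ that send $i$ to the root. Set
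$$W=\sum_{i\in\Gamma}W_i,\qquad \Psi(n,\lambda)=\mathbb E\big[W\ln(1+W/n)\big].$$

**Theorem 2 (Divergence and reconstruction).** Let $0<\lambda<\mu$. There is $C=C(\lambda,\mu)$ such that, for any sequence of trees with $K=o(n)$ and all large $n$,
$$\mathrm{KL}(n,\mu)\le C\,\Psi(n,\lambda).$$
At average degree $\mu$, detection is impossible if $\Psi(n,\lambda)=o(1)$, and reconstruction fails if $\Psi(n,\lambda)=o(K)$.

A *$d$-caterpillar* is a path of $k$ vertices, called the spine, with $d$ leaves attached to each. Thus $K=(d+1)k$. For $\xi\sim\mathrm{Poi}(\lambda)$, put
$$\eta=\frac{(\xi+1)(\xi+2)\cdots(\xi+d)}{\lambda^{d+1}}.$$
Let $\lambda_1\le\lambda_2$ be the unique solutions of $\mathbb E\ln\eta=0$ and $\mathbb E\eta=1$ respectively. For $\lambda_1<\lambda\le\lambda_2$, let $\theta(\lambda)\in(0,1]$ be the positive root of $\mathbb E\eta^\theta=1$, and set $\gamma=\theta/(1+\theta)$.

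**Theorem 3 (Caterpillars).** Fix $d\ge0$, and let $\Gamma$ be a $d$-caterpillar with $K=o(n)$.

1. If $\lambda<\lambda_1$, detection is impossible for $K=o(\ln n)$. For $K=\omega(\ln n)$ it is feasible, and some estimator has overlap $\Omega(K)$.
2. If $\lambda_1<\lambda\le\lambda_2$ and $\delta>0$, detection is impossible for $K\le n^{\gamma(\lambda)-\delta}$ and feasible for $K\ge n^{\gamma(\lambda)+\delta}$.
3. If $\lambda>\lambda_2$, detection is impossible for $K=o(\sqrt n)$ and feasible for $K=\omega(\sqrt n)$.

Reconstruction fails whenever $\lambda>\lambda_1$. For $d\ge1$ we have $\lambda_1<\lambda_2$, and $\gamma$ is continuous and takes every value in $(0,1/2]$.

| Average degree | Detection threshold for $K$ | Reconstruction for $\ln n\ll K\ll n$ |
|---|---|---|
| $\lambda<\lambda_1$ | order $\ln n$ | overlap $\Omega(K)$ |
| $\lambda_1<\lambda\le\lambda_2$ | $n^{\gamma(\lambda)+o(1)}$ | fails |
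| $\lambda>\lambda_2$ | order $\sqrt n$ | fails |

*Table 1: Phases of a planted caterpillar.*

For the line ($d=0$) we have $\lambda_1=\lambda_2=1$, in agreement with [14]. For the comb ($d=1$), $\lambda_1\approx1.48$ and $\lambda_2=(1+\sqrt5)/2$.

## 4 Preliminary results

The reason for deleting edges of $\Gamma$ is that cutting an edge then has a bounded cost.

**Lemma 1.** If $F$ has components $c_1,\dots,c_j$ with $j\ge1$, then
$$\rho(F)\le s^{1-j}\prod_i\rho(c_i),\qquad \sum_e\rho(F+e)\le\frac{j-1}{s\lambda}\,\rho(F),$$
where $e$ ranges over pairs of vertices in different components.

For a vertex or edge $x$ of the observed graph, let $\pi_x$ be the posterior probability that it is planted. This is the fraction of embeddings of $\Gamma$ that use $x$. Put
$$h(x)=x+(1-x)\ln(1-x)=\sum_{m\ge2}\frac{x^m}{m(m-1)},$$
so that $x^2/2\le h(x)\le x^2$ on $[0,1]$.

**Lemma 2.** We have
$$\lambda\,\partial_\lambda\mathrm{KL}(n,\lambda)=-\mathbb E_1\sum_eh(\pi_e).\tag{1}$$
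Let $\mu<\mu'$. If $\limsup\mathrm{TV}(n,\mu)<1$, then $\mathrm{KL}(n,\mu')+K^2/n=O(1)$. If $\mathrm{TV}(n,\mu)\to0$, then $\mathrm{KL}(n,\mu')+K^2/n\to0$.

**The Poisson model.** Let $N\ge2\lambda$ be real and $q=\lambda/N$. For a finite graph $A$, form $G_N(A)$ by adding $\mathrm{Poi}(N)$ *ordinary* vertices. Then make each pair that is not an edge of $A$ a *noise* edge, independently with probability $q$.

Suppose that $A'\supset A$ has $k$ more vertices and $m$ more edges. The Mecke formula [12] gives, for $f\ge0$,
$$\mathbb E\sum_\varphi f(G_N(A),\varphi)=N^kq^m\,\mathbb Ef(G_N(A'),\mathrm{id}),\tag{2}$$
where $\varphi$ ranges over embeddings of $A'$ that fix $A$ pointwise.

In particular, as unlabelled graphs, $G_N(\Gamma)$ has density
$$L(G)=\frac{\mathrm{emb}(\Gamma,G)}{N\lambda^{K-1}}$$
with respect to $G_N(\emptyset)$. Here $\mathrm{emb}$ counts embeddings. Write $\mathrm{TV}^\circ(N,\lambda)$ and $\mathrm{KL}^\circ(N,\lambda)$ for the divergences in this model, and keep the notation $\mathbb E_0,\mathbb E_1$.

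**Lemma 3.** Let $N=\lambda n/\mu$.

1. If $\lambda<\mu$, then $\mathrm{TV}(n,\mu)\le\mathrm{TV}^\circ(N,\lambda)+o(1)$, and $\mathrm{KL}(n,\mu)\le2\,\mathrm{KL}^\circ(N,\lambda)$ for large $n$.
2. If $\lambda>\mu$, then $\mathrm{KL}^\circ(N,\lambda)\le\mathrm{KL}(n,\mu)+K^2/N+o(1)$.

The next lemma is the main tool.

**Lemma 4 (Interpolation in $N$).** Give each subforest $F$ of $G=G_N(A)$ a weight $y(F)\ge0$. Assume that $y$ does not depend on $N$ or on the labels of ordinary vertices, and vanishes on forests with more than $K$ vertices. Let $Y=\sum_Fy(F)$.

Give each $F$ an independent $\mathrm{Poi}(y(F))$ number of marks. Let $I$ be the intersection of the marked forests, with $I=\emptyset$ if there are none. Then
$$N\partial_N\mathbb Ee^{-Y}=\mathbb E\big[\#\{\text{noise edges of }I\}-\#\{\text{ordinary vertices of }I\}\big].\tag{3}$$
Moreover,
$$N\partial_N\mathbb Ee^{-Y}\le\frac{2\lambda}N\,\mathbb E\Big[e^{-Y}\sum_{F,e}y(F+e)\Big].\tag{4}$$
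The last sum is over subforests $F$ of $G$ and pairs $e$ joining two components of $F$ that both meet $A$.

Finally, set
$$\Delta_N=\mathbb E_0\frac{(L-1)^2}{L+1}.$$
By Cauchy–Schwarz, $\mathrm{TV}^\circ(N,\lambda)\le\sqrt{\Delta_N/2}$.

**Lemma 5.** For fixed $\Gamma$ and $\lambda$, $\Delta_N$ is nonincreasing in $N$, and
$$\int_{N_0}^\infty\Delta_N\,\frac{dN}N\le4\,\mathrm{KL}^\circ(N_0,\lambda).$$

**Corollary 6.** Suppose $\limsup\mathrm{TV}(n,\mu)<1$. Then, for the same trees, $\mathrm{TV}(n',\mu')\to0$ whenever $n'/n\to\infty$ and $\mu'>\mu$.

*Proof.* Take $\mu<\mu_1<\lambda<\mu'$. By Lemmas 2 and 3, $\mathrm{KL}^\circ(\lambda n/\mu_1,\lambda)=O(1)$. Lemma 5 then gives $\Delta_{\lambda n'/\mu'}=O(1/\ln(n'/n))$. Apply Lemma 3 again. ∎

## 5 Proof strategy for arbitrary trees

Let $U$ be the vertex set of $\Gamma$. For a graph $G\supset\Gamma$, define
$$Z(G)=\sum_c\rho(c),\qquad \Xi_t(G)=\sum_Ft^{j(F)}\rho(F).$$
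The first sum is over subtrees of $G$ that meet $U$. The second is over subforests, including the empty one, all of whose $j(F)$ components meet $U$.

### 5.1 Impossibility of detection

A subtree of $G_N(\Gamma)$ can leave $U$ and come back, which is impossible in $\Gamma^\lambda$. Cutting such a loop produces a forest with one more component. The effect of loops can therefore be absorbed by a small increase of $t$.

**Lemma 7.** For all $N\ge2\lambda$ and $\tau\ge0$,
$$\mathbb E\exp\big(-\tau\,\Xi_{1/N}(G_N(\Gamma))\big)\ge\mathbb E\exp\big(-\tau\,\Xi_{3/(sN)}(\Gamma^\lambda)\big).$$

At a slightly higher density, averaging over the extra noise edges compares the likelihood ratio with $\Xi_{1/N}$. This gives the following bounds.

**Proposition 8.** Let $\lambda'=\lambda/(1-s)$ and $N\ge2\lambda'$. In the Poisson model with parameters $(N,\lambda')$,
$$\mathbb E_0\sqrt L\ge\Big(\mathbb E\,e^{-Z(\Gamma^\lambda)/(s^2N)}\Big)^{3/2},\qquad \mathrm{KL}^\circ(N,\lambda')\le\frac{12}{s^2}\,\Psi(N,\lambda).$$

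*Proof of Theorem 1(2).* Choose integers $n_0$ with $\max(n_*,K)\ll n_0\ll n$, and choose $\mu_1\in(\lambda',\mu)$. At $N=\lambda'n_0/\mu_1$, Proposition 8 bounds $\mathbb E_0\sqrt L$ away from $0$. Hence $\mathrm{TV}^\circ(N,\lambda')$ is bounded away from $1$. By Lemma 3, $\limsup\mathrm{TV}(n_0,\mu_1)<1$. Corollary 6 gives $\mathrm{TV}(n,\mu)\to0$. ∎

### 5.2 Feasibility of detection

We show that if $\Gamma$ is undetectable, then $Z(\Gamma^\lambda)$ is small. The first step takes place in the finite graph. Put
$$g_N=\mathbb E\min\{1,\,Z(G_N(\Gamma))/N\}.$$

**Lemma 9.** There is an absolute constant $C$ such that $g_N\le C\Delta_N$.

The second step passes to the tree. Lemma 4 bounds subtree counts in the graph from above, whereas we now need a bound from below. We obtain one by planting a second subtree and bounding its competitors from above.

**Proposition 10.** There is $C_s$, depending only on $s$, such that for all $N_0\ge2\lambda$,
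$$\mathbb E\big[1-e^{-Z(\Gamma^\lambda)/N_0}\big]\le C_s\int_{N_0}^\infty g_N\,\frac{dN}N .$$

*Proof of Theorem 1(1).* Suppose that $\mathrm{TV}(n,\mu)$ is bounded away from $1$ along a subsequence. Choose $n\ll n'\ll n_*$ and $\mu<\mu_1<\mu_2<\lambda$. Corollary 6 gives $\mathrm{TV}(n',\mu_1)\to0$. Lemmas 2 and 3 then give $\mathrm{KL}^\circ(N_0,\lambda)\to0$ for $N_0=\lambda n'/\mu_2$.

By Lemmas 5 and 9 and Proposition 10, $Z(\Gamma^\lambda)/N_0\to0$ in probability. This contradicts $N_0\ll n_*$. ∎

### 5.3 Impossibility of reconstruction

*Proof of Theorem 2.* Choose $s$ with $\lambda'=\lambda/(1-s)<\mu$, and let $N=\lambda'n/\mu$. Concavity of the logarithm gives $\Psi(N,\lambda)\le(n/N)\Psi(n,\lambda)$. The divergence bound follows from Lemma 3 and Proposition 8. Pinsker's inequality gives the statement on detection.

Now suppose $\Psi(n,\lambda)=o(K)$, and fix $\mu_1\in(\lambda,\mu)$. Then $\mathrm{KL}(n,\mu_1)=o(K)$. By (1), there is a density $\mu_2\in[\mu_1,\mu]$, possibly depending on $n$, at which $\mathbb E_1\sum_e\pi_e^2=o(K)$.

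At that density, the expected number of planted vertices of degree above $D$ is at most $(2+\mu)K/D$. The vertices of degree at most $D$ returned by an estimator touch at most $KD$ edges. Each planted vertex touches a planted edge. By Cauchy–Schwarz, the overlap is therefore at most
$$\frac{(2+\mu)K}D+2\Big(KD\,\mathbb E_1\sum_e\pi_e^2\Big)^{1/2}.$$
This is $o(K)$ if $D\to\infty$ slowly. The optimal overlap at $\mu$ is no larger, because an observer can add noise edges. ∎

**Conjecture.** Theorem 1 also holds with $s=0$.

## 6 Proof strategy for planted caterpillars

Theorems 1 and 2 reduce the problem to two computations on trees. Write $\kappa_\lambda(\theta)=\mathbb E\eta^\theta$.

**Lemma 11.** Let $\Gamma$ be a $d$-caterpillar.

1. If $0<\theta\le1$ and $\kappa_\lambda(\theta)<1$, then $\Psi(n,\lambda)=O(K^{1+\theta}n^{-\theta})$. For every $\lambda$, $\Psi(n,\lambda)\le e^{O(K)}/n$.
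2. There are independent copies $\eta_1,\dots,\eta_k$ of $\eta$ such that, for every interval $J\subset\{1,\dots,k\}$ of length $\ell\ge1$,
$$Z(\Gamma^\lambda)\ge s^2\lambda\,(k-\ell+1)\prod_{j\in J}\big((1-s)^{d+1}\eta_j\big).$$

The second part explains the exponent. In the intermediate phase, and for small $s$, the best interval has a product of about $K^{1/\theta}$. It can play about $K$ different roles in $\Gamma$. So $n_*$ is about $K^{1+1/\theta}$. Appendix C turns this into a proof of Theorem 3.

## Appendix A. Proof of preliminary results

We use two differentiation rules. If noise edges are independent with probability $q$, then
$$q\,\partial_q\mathbb Ef=\mathbb E\sum_{e\text{ noise}}\big(f(G)-f(G-e)\big).$$
The same rule holds for the mean of a Poisson number of vertices. Since $q=\lambda/N$ in $G_N(A)$,
$$N\partial_N\mathbb Ef=\mathbb E\sum_{v\text{ ordinary}}\big(f(G)-f(G-v)\big)-\mathbb E\sum_{e\text{ noise}}\big(f(G)-f(G-e)\big).\tag{5}$$
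All functions used below grow at most polynomially in the number of vertices, so termwise differentiation is valid.

### A.1 Proof of Lemma 1

Fix an embedding $\iota$ of $F$. Its components are clusters exactly when their edges are kept and their boundary edges are deleted. Since $\Gamma$ is a tree, at most $j-1$ of its edges join two different components. These are the only edges constrained twice, which gives the first inequality.

An embedding of $F+e$ is an embedding $\iota$ of $F$ for which $\iota(e)$ is one of those edges. Keeping that edge instead of deleting it multiplies the weight by $(1-s)/(s\lambda)$. This gives the second inequality. ∎

### A.2 Proof of Lemma 2

In the model with $n$ vertices, the likelihood ratio is
$$L=\frac{\mathrm{emb}(\Gamma,G)}{n(n-1)\cdots(n-K+1)\,(\lambda/n)^{K-1}}.$$
Deleting $e$ multiplies $L$ by $1-\pi_e$. Given $G$, the edge $e$ is a noise edge with probability $1-\pi_e$. Hence
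$$\lambda\partial_\lambda\mathrm{KL}=-(K-1)-\mathbb E_1\sum_e(1-\pi_e)\ln(1-\pi_e).$$
Since $\sum_e\pi_e=K-1$, this is (1).

The law of $L$ does not depend on where $\Gamma$ is planted. Apply the Efron–Stein inequality [3] to the noise edges, and use $(1-x)\ln^2(1-x)\le x^2$:
$$\mathrm{Var}_1(\ln L)\le\mathbb E_1\sum_e(1-\pi_e)\ln^2(1-\pi_e)\le\mathbb E_1\sum_e\pi_e^2\le-2\lambda\partial_\lambda\mathrm{KL}.$$

Let $\varepsilon=\mathrm{TV}(n,\mu)$. Adding noise shows that $\mathrm{TV}(n,\lambda)\le\varepsilon$ for all $\lambda\ge\mu$. For such $\lambda$ and any $c>0$,
$$\mathbb P_1(\ln L>c)\le p:=\frac{\varepsilon}{1-e^{-c}}.$$
If $p<1$ and $\mathrm{KL}>c$, Cantelli's inequality gives $\mathrm{Var}_1(\ln L)\ge(\mathrm{KL}-c)^2(1-p)/p$. Therefore
$$\lambda\partial_\lambda\frac1{\mathrm{KL}-c}\ge\frac{1-p}{2p}.$$
Since $\mathrm{KL}$ is nonincreasing in $\lambda$, integration yields
$$\mathrm{KL}(n,\mu')\le c+\frac{2p}{(1-p)\ln(\mu'/\mu)}.$$
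If $\limsup\varepsilon<1$, take for $c$ a large constant. If $\varepsilon\to0$, take $c=\sqrt\varepsilon$.

Finally, the number of edges is asymptotically normal under both laws, with variance of order $n$. Its two means differ by $(1-o(1))(K-1)$. So $K=O(\sqrt n)$ in the first case and $K=o(\sqrt n)$ in the second. ∎

### A.3 Proof of Lemma 3

Both models have edge probability $q=\mu/n$. Let $D_m$ be the Kullback–Leibler divergence with exactly $m$ vertices and this edge probability. An observer can add vertices carrying noise edges and then relabel at random. Hence $D_m$ is nonincreasing in $m$. Also $D_m\le K\ln(1/q)$.

With $M\sim\mathrm{Poi}(N)$, the chain rule gives
$$\mathrm{KL}^\circ(N,\lambda)=\mathbb E\ln\frac{(M+1)\cdots(M+K)}{N^K}+\mathbb ED_{M+K}.$$
The first term is itself a divergence, so it is nonnegative. By Jensen's inequality it is at most $K^2/N$.

If $\lambda<\mu$, then $\mathbb P(M+K\le n)\to1$. This gives the bound on $\mathrm{KL}(n,\mu)$. Completing the Poisson graph to $n$ vertices gives the bound on $\mathrm{TV}(n,\mu)$.

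If $\lambda>\mu$, then $\mathbb P(M<n)$ is exponentially small in $n$, which gives part 2. ∎

### A.4 Proof of Lemma 4

Given $G$, the probability of no marks is $f(G)=e^{-Y}$. For an ordinary vertex or noise edge $x$, the probability that no marked forest avoids $x$ is $f(G-x)$. Thus
$$f(G-x)-f(G)=\mathbb P(x\in I\mid G),$$
and (3) follows from (5).

The graph $I$ is a forest. Call a noise edge of $I$ *linking* if it lies on a path of $I$ between two vertices of $A$. Root each component of $I$, at a vertex of $A$ if it has one. For a noise edge that is not linking, the endpoint farther from the root is ordinary. Different edges have different such endpoints. So the right side of (3) is at most the expected number of linking edges.

If $e$ is linking, then no subforest of $G-e$ is marked. In addition, some $F+e$ is marked, where $F\subset G-e$ and $e$ joins two components of $F$ that meet $A$. The probability of this is at most
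$$q\,\mathbb E\Big[e^{-Y(G-e)}\sum_{F\subset G-e}y(F+e)\Big]\le\frac q{1-q}\,\mathbb E\Big[e^{-Y(G)}\sum_{F\subset G}y(F+e)\Big].$$
The inequality holds because $e$ is absent with probability $1-q$, independently of $G-e$. Sum over $e$ and use $q\le1/2$. ∎

### A.5 Proof of Lemma 5

Apply (3) with $A=\emptyset$ and $Y=\tau L$. The weights are now proportional to $1/N$, which adds one term:
$$N\partial_N\mathbb E_0e^{-\tau L}=-\mathbb E\,\#\{\text{components of }I\}+\mathbb E_0[\tau Le^{-\tau L}].$$
The last term is the probability of exactly one mark, and in that case $I$ has one component. So the derivative is nonpositive. Monotonicity of $\Delta_N$ follows from
$$\Delta_N=4\,\mathbb E_0\frac1{1+L}-2,\qquad\frac1{1+L}=\int_0^\infty e^{-\tau}e^{-\tau L}\,d\tau.$$

Next apply (5) to $\ln\mathrm{emb}(\Gamma,G)$, with $G=G_N(\Gamma)$. Argue as for (1), using $\sum_v\pi_v=K$ and $\sum_e\pi_e=K-1$. This gives
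$$-N\partial_N\mathrm{KL}^\circ=\mathbb E_1\Big[\sum_vh(\pi_v)-\sum_eh(\pi_e)\Big].$$
The quantity $\sum_v\pi_v^m-\sum_e\pi_e^m$ is the mean number of components in the intersection of $m$ independent posterior copies of $\Gamma$. It is nonnegative for every $m$.

Keep only the term $m=2$, and replace one posterior copy by the planted copy. This does not change the joint law. We obtain
$$-N\partial_N\mathrm{KL}^\circ\ge\frac12\,\mathbb E\,\frac{L(G)-L(G-U)}{L(G)}.$$

Let $\psi(x)=(x-1)/(x+1)$. Since $G-U$ has the null law,
$$\Delta_N=\mathbb E\big[\psi(L(G))-\psi(L(G-U))\big]\le2\,\mathbb E\,\frac{L(G)-L(G-U)}{L(G)}.$$
Thus $\Delta_N\le-4N\partial_N\mathrm{KL}^\circ$. Integrate and use $\mathrm{KL}^\circ\ge0$. ∎

## Appendix B. Detailed proofs for arbitrary trees

For fixed $\Gamma$, the $K$-neighbourhood of $U$ in $G_N(\Gamma)$ converges in total variation, as $N\to\infty$, to its counterpart in $\Gamma^\lambda$. We need no rate for this convergence.

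### B.1 Proof of Lemma 7

Let $\Phi(N,t)=\mathbb E\exp(-\tau\Xi_t(G_N(\Gamma)))$, and apply (4) to $Y=\tau\Xi_t$. Every forest $F$ that contributes has all its components meeting $U$. By Lemma 1,
$$\sum_{F,e}y(F+e)\le\frac{\tau}{s\lambda}\sum_Fj(F)\,t^{j(F)-1}\rho(F)=\frac\tau{s\lambda}\,\partial_t\Xi_t.$$
Hence
$$\partial_N\Phi+\frac2{sN^2}\,\partial_t\Phi\le0.$$
So, for $N\ge N_0$, the function $\Phi$ is nonincreasing along the curve
$$t(N)=\frac1{N_0}+\frac2s\Big(\frac1{N_0}-\frac1N\Big).$$
Let $N\to\infty$, and note that $t(N)\le3/(sN_0)$. ∎

### B.2 Planting the forest $\Gamma_s$

By (2), the graph $G_N(\Gamma_s)$ has density
$$L_s(G)=\mathbb E_{\Gamma_s}\frac{\mathrm{emb}(\Gamma_s,G)}{N^Kq^{e(\Gamma_s)}}$$
with respect to the null law. For $G=G_N(\Gamma)$, write $L_s(G)=L_s(G-U)+R(G)$. Thus $R$ is the contribution of embeddings that meet $U$.

Let $G\oplus A$ be obtained from $G$ by adding a copy of $A$ on new ordinary vertices, together with their noise edges. A function of $G$ is *decreasing* if adding ordinary vertices or edges cannot increase it. We claim that for every decreasing $f\ge0$,
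$$\mathbb E[L_s(G)f(G)]\le\mathbb E[\Xi_{1/N}(G)f(G)],\tag{6}$$
$$\mathbb E[R(G)f(G)]\ge\frac1N\,\mathbb E[Z(G)f(G\oplus\Gamma)].\tag{7}$$

To see this, split each embedded copy of $\Gamma_s$ into two parts. Let $B$ consist of the clusters whose images meet $U$, and let $A$ consist of the others. Formula (2), applied to $A$, cancels its normalization and replaces $f(G)$ by $f(G\oplus A)$.

Each embedding of $B$ in $G$ keeps the weight $N^{-j(B)}\lambda^{-e(B)}$. After averaging over $\Gamma_s$, these weights sum to $\Xi_{1/N}(G)$. Those with $j(B)=1$ sum to $Z(G)/N$. Both claims now follow from a coupling with $G\subset G\oplus A\subset G\oplus\Gamma$.

### B.3 Proof of Proposition 8

Let $q=\lambda/N$ and $q'=q/(1-s+sq)$. Since $q'\le\lambda'/N$, data processing shows that it suffices to prove both bounds at edge probability $q'$.

Obtain $G'$ from $G=G_N(\Gamma)$ by adding each absent edge with probability $sq'$. Then $G'$ has noise probability $q'$, and
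$$\mathbb E\Big[\frac{\mathbf 1_{e\in G'}}{q'}\,\Big|\,G\Big]=s+(1-s)\frac{\mathbf 1_{e\in G}}q.$$
So the likelihood ratio $L'$ of $G'$ satisfies $\mathbb E[L'\mid G]=L_s(G)$. Write $\Xi=\Xi_{1/N}(G)$. Taking $f=1/\Xi$ in (6) gives $\mathbb E[L'/\Xi]\le1$. By the inequalities of Jensen and Hölder,
$$\mathbb E\ln L'\le\mathbb E\ln\Xi,\qquad\mathbb E\,\Xi^{-1/3}\le\big(\mathbb E\,L'^{-1/2}\big)^{2/3}.$$
These expectations are under the planted law. Thus $\mathbb E\ln L'$ is the divergence, and $\mathbb EL'^{-1/2}=\mathbb E_0\sqrt{L'}$.

The function $x^{-1/3}$ is a positive mixture of the functions $e^{-\tau x}$. Also
$$\ln x=\int_0^\infty(e^{-\tau}-e^{-\tau x})\,\frac{d\tau}\tau.$$
By Lemma 7, we may therefore replace $\Xi$ by $\Xi_{3/(sN)}(\Gamma^\lambda)$ in both bounds.

For a tree rooted at $u$, let $W^s(u)=\sum_{c\ni u}\rho(c)$. Assign each component of a forest to its first vertex in $U$. Lemma 1 then gives
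$$\Xi_{3/(sN)}(\Gamma^\lambda)\le\exp\Big(\frac{3Z(\Gamma^\lambda)}{s^2N}\Big),\qquad\Xi_{3/(sN)}(\Gamma^\lambda)\le\prod_{u\in U}\Big(1+\frac{3W^s(u)}{s^2N}\Big).$$
The first inequality proves the bound on $\mathbb E_0\sqrt L$.

By the Mecke formula, $W_i$ is the density of the rooted tree $(\Gamma^\lambda,i)$ with respect to $\mathcal T$. The second inequality therefore bounds the divergence by $3b/s^2$, where
$$b=\mathbb E\big[W\ln(1+W^s/N)\big]<\infty$$
is computed at the root of $\mathcal T$.

Let $C_i$ be the cluster of $i$ in $\Gamma_s$. For increasing $f\ge0$, the same formula gives
$$\mathbb E[W^sf]=\sum_i\mathbb Ef(C_i^\lambda,i)\le\sum_i\mathbb Ef(\Gamma^\lambda,i)=\mathbb E[Wf].$$
In particular, $\mathbb E[W^s\ln(1+W^s/N)]\le b$.

For $x,y\ge0$, considering the cases $y\le2x$ and $y>2x$ shows that
$$x\ln(1+y)\le2x\ln(1+x)+\tfrac12y\ln(1+y).$$
Hence $b\le2\Psi(N,\lambda)+b/2$, that is, $b\le4\Psi(N,\lambda)$. ∎

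### B.4 Proof of Lemma 9

Write $\Delta=\Delta_N$, recall $\psi(x)=(x-1)/(x+1)$, and set
$$\Delta'=\mathbb E_0[(L_s-1)\psi(L_s)],\qquad b=\mathbb E_0[(L-1)\psi(L_s)].$$
Since $\psi(L_s)$ is increasing and $\Gamma_s\subset\Gamma$, we have $\Delta'\le b$. We will use the elementary bound
$$x+1\le4+4\,\frac{(x-1)^2}{x+1}\qquad(x\ge0).\tag{8}$$
Note also that $\psi(x)^2\le\min\{1,(x-1)\psi(x)\}$. By Cauchy–Schwarz and (8),
$$b^2\le\Delta\,\mathbb E_0[(L+1)\psi(L_s)^2]\le4\Delta(\Delta'+\Delta)\le4\Delta(b+\Delta).$$
Thus $b\le5\Delta$.

Let $G=G_N(\Gamma)$ and $X=L_s(G-U)$. Then
$$b=\mathbb E[\psi(X+R)-\psi(X)]=\mathbb E\,\frac{2R}{(1+X)(1+X+R)}.$$
On $\{X\le3\}$ the last fraction is at least $\min(1,R)/10$. Moreover $\mathbb P(X>3)\le\Delta'$. Therefore
$$\mathbb E\min(1,R)\le55\Delta.$$

Apply (7) with $f=\mathbf 1_{R\le1}$. It gives
$$g_N\le\mathbb E[R\,\mathbf 1_{R\le1}]+\mathbb P\big(R(G\oplus\Gamma)>1\big).$$
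By (2), the last probability equals $\mathbb E[L(G-U)\mathbf 1_{R>1}]$. By (8), this is at most $4\mathbb P(R>1)+4\Delta$. Hence $g_N\le224\Delta$. ∎

### B.5 Proof of Proposition 10

**Planting a second subtree.** A *pattern* is a tree $c$ with $\rho(c)>0$ that consists of a nonempty subtree of $\Gamma$ and $m\ge0$ new vertices labelled $1,\dots,m$. It has exactly $m$ edges outside $\Gamma$. There are finitely many patterns. Put $\beta(c)=\rho(c)\lambda^m/m!$.

Write $\mathbb E_N$ for expectation over $G_N(\Gamma)$, and $\mathbb E_{N,c}$ for expectation over $G_N(\Gamma\cup c)$. In both graphs, $Z$ is the weight of the subtrees that meet $U$. By (2), for $f\ge0$,
$$\sum_c\beta(c)\,\mathbb E_{N,c}f(Z)\le\mathbb E_N[Zf(Z)].\tag{9}$$
The left side omits only the subtrees whose restriction to $U$ is not a subtree of $\Gamma$. With probability tending to $1$ as $N\to\infty$, no such subtree has positive weight.

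In $G_N(\Gamma\cup c)$, let $Z_c$ be the weight of the subtrees that meet $c$ and avoid $U$. It depends only on the graph with $U$ removed, which is $G_N(c-U)$. The forest $c-U$ embeds in $\Gamma$. So $Z_c$ is stochastically dominated by $Z(G_N(\Gamma))$, and
$$\mathbb E_{N,c}\min(1,Z_c/N)\le g_N.\tag{10}$$

For $t>0$, define
$$H(N,t)=t\sum_c\beta(c)\,\mathbb E_{N,c}\,e^{-tZ-Z_c/N}.$$
By (9) and the remark after it,
$$H(1/t,t)\le g_{1/t},\qquad H(\infty,t)=\mathbb E\big[tZ(\Gamma^\lambda)e^{-tZ(\Gamma^\lambda)}\big].\tag{11}$$

**Differentiating in $N$.** Apply (4) with $A=\Gamma\cup c$ and $Y=tZ+x$, where $x=Z_c/N$. For disjoint trees $c_1,c_2$, Lemma 1 gives
$$\sum_e\rho(c_1\cup c_2+e)\le\frac{\rho(c_1)\rho(c_2)}{s^2\lambda}.$$
Separate the pairs in which some tree meets $U$ from those in which neither does. This yields
$$\sum_{F,e}y(F+e)\le\frac{tZ(Z+Z_c)+Z_c^2/N}{s^2\lambda}.$$
The explicit factor $1/N$ in $x$ contributes a further term $\mathbb E_{N,c}[xe^{-Y}]$ to the derivative. Therefore
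$$\begin{aligned}
N\partial_N\mathbb E_{N,c}e^{-Y}&\le\mathbb E_{N,c}\Big[e^{-tZ-x}\Big(x+\frac2{s^2}\Big(\frac{tZ^2}N+tZx+x^2\Big)\Big)\Big]\\
&\le\frac3{s^2}\,\mathbb E_{N,c}\Big[\frac{tZ^2}Ne^{-tZ}+(1+tZ)e^{-tZ}\min(1,x)\Big].
\end{aligned}$$

Realize the graph by a Poisson vertex count and an independent infinite array of edge indicators. In these independent variables, $(1+tZ)e^{-tZ}$ is decreasing and $\min(1,x)$ is increasing. By Harris's inequality [8, 3], the mean of their product is at most the product of their means.

Use (10), and then sum over $c$ with (9):
$$N\partial_NH(N,t)\le\frac3{s^2}\,\mathbb E_N\Big[\frac ZN(tZ)^2e^{-tZ}+g_N\,tZ(1+tZ)e^{-tZ}\Big].\tag{12}$$

**Integrating.** Integrate (12) against $dN/N$ over $N\ge1/t$, and then against $dt/t$ over $0<t\le1/N_0$. By (11), the terms at $N=\infty$ give $\mathbb E[1-e^{-Z(\Gamma^\lambda)/N_0}]$. The terms at $N=1/t$ give at most $\int_{N_0}^\infty g_N\,dN/N$.

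On the right side, exchange the integrals. For fixed $N\ge N_0$ and $z=Z/N$,
$$\int_{1/N}^\infty z\,(tZ)^2e^{-tZ}\,\frac{dt}t=z(1+z)e^{-z}\le\min(1,z),$$
$$\int_0^\infty tZ(1+tZ)e^{-tZ}\,\frac{dt}t=2.$$
So the right side contributes at most $(9/s^2)\int_{N_0}^\infty g_N\,dN/N$. The proposition holds with $C_s=1+9/s^2$. ∎

## Appendix C. Proofs for planted caterpillars

Write $(x)_d=x(x-1)\cdots(x-d+1)$.

### C.1 Proof of Lemma 11

Let $V_\ell$ be the variable $W_i$ for a caterpillar with $\ell$ spine vertices, where $i$ is an end of the spine. Let $\xi$ be the degree of the root of $\mathcal T$. Then $V_1=(\xi)_d/\lambda^d$ and
$$V_\ell=\frac{(\xi-1)_d}{\lambda^{d+1}}\sum_{j=1}^\xi V_{\ell-1}^{(j)},$$
where the summands are independent copies with mean $1$.

Let $p=1+\theta\le2$. Subadditivity of $x^\theta$ and Jensen's inequality give
$$\mathbb E\Big(\sum_{j\le m}V^{(j)}\Big)^p\le m\,\mathbb EV^p+m^p.$$
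Poisson size-biasing gives
$$\lambda^{-(d+1)p}\,\mathbb E\big[\xi\,(\xi-1)_d^{\,p}\big]=\lambda^{-(d+1)\theta}\,\mathbb E\big[(\xi+d)_d^{\,\theta}\big]=\kappa_\lambda(\theta).$$
Hence $\mathbb EV_\ell^p\le\kappa_\lambda(\theta)\,\mathbb EV_{\ell-1}^p+C$. These moments are bounded if $\kappa_\lambda(\theta)<1$, and they are always $e^{O(\ell)}$.

For any other root $i$, condition on the first generation of $\mathcal T$ if $i$ is on the spine, and on the first two generations otherwise. Then $W_i$ is a bounded multiple of a sum of products of at most two independent variables of type $V_\ell$. Every moment of the number of terms is bounded uniformly in $K$.

By Minkowski's inequality, $\mathbb EW^p=O(K^p)$ when $\kappa_\lambda(\theta)<1$, and $\mathbb EW^2\le e^{O(K)}$ in all cases. Part 1 follows from $\ln(1+x)\le x^\theta/\theta$.

For part 2, let $\xi_j$ be the number of Galton–Watson children of the $j$th spine vertex in $\Gamma^\lambda$. Put $\eta_j=(\xi_j+d)_d/\lambda^{d+1}$. Choosing $d$ neighbours off the spine at each $j\in J$ gives $\prod_{j\in J}\binom{\xi_j+d}d$ distinct subtrees.

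Each has $(d+1)\ell-1$ edges. Each also has at least $(k-\ell+1)(d!)^\ell$ embeddings in $\Gamma$ whose image has at most two boundary edges. Summing their weights gives the claim. ∎

### C.2 Proof of Theorem 3

**The critical values.** We have
$$\partial_\lambda\mathbb E\ln\eta=\mathbb E\ln\Big(1+\frac d{\xi+1}\Big)-\frac{d+1}\lambda\le-\frac1\lambda,\qquad\mathbb E\eta=\sum_{j=0}^d\binom dj^2j!\,\lambda^{-j-1}.$$
So $\lambda_1$ and $\lambda_2$ exist and are unique. By Jensen's inequality $\lambda_1\le\lambda_2$, strictly when $d\ge1$.

For $d\ge1$, the function $\kappa_\lambda$ is strictly convex, with $\kappa_\lambda(0)=1$ and $\kappa_\lambda'(0)=\mathbb E\ln\eta$. For $\lambda\in(\lambda_1,\lambda_2]$, the positive root $\theta(\lambda)$ is therefore unique and simple, and hence continuous in $\lambda$. For each $\theta\in(0,1]$ we have $\kappa_{\lambda_1}(\theta)>1\ge\kappa_{\lambda_2}(\theta)$, so every value is attained.

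**Impossibility.** A strict inequality $\kappa_\lambda(\theta)<1$ persists when $\lambda$ is slightly decreased. Apply Theorem 2 with Lemma 11(1) at that smaller density. Detection is then impossible if $K^{1+\theta}=o(n^\theta)$, and reconstruction fails if $K=o(n)$.

We may take any $\theta\in(0,\theta(\lambda))$ in case 2, and $\theta=1$ in case 3. The bound $e^{O(K)}/n$ covers $K=o(\ln n)$ in case 1.

**Feasibility.** In case 3, counting edges succeeds.

In case 1, choose $\tilde\lambda>\lambda$ and $s>0$ so that $\zeta=(1-s)^{d+1}\eta$, computed at $\tilde\lambda$, has $\mathbb E\ln\zeta>0$. Take $J$ to be the whole spine in Lemma 11(2). The law of large numbers gives $n_*(\Gamma,\tilde\lambda,s)\ge e^{\Omega(K)}\gg n$, and Theorem 1 applies.

In case 2, choose $\theta>\theta(\lambda)$ and $\varepsilon>0$ with
$$(\gamma+\delta)(1+\theta)>(1+\varepsilon)\theta.$$
Then choose $\tilde\lambda>\lambda$ and $s>0$ with $\mathbb E\zeta^\theta>1$. Let $\mathcal I$ be the Cramér rate function of $\ln\zeta$. Since $\ln\mathbb E\zeta^\theta=\sup_x(\theta x-\mathcal I(x))$, there is $x>0$ with $\mathcal I(x)<\theta x$. By Cramér's theorem, for all large $\ell$,
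$$\mathbb P\Big(\prod_{j\le\ell}\zeta_j\ge e^{\ell x}\Big)\ge e^{-\ell\theta x}.$$

Take $\ell=\lceil x^{-1}\ln(n^{1+\varepsilon}/K)\rceil$. The spine contains $\Omega(K/\ln n)$ disjoint intervals of this length. Each has product at least $n^{1+\varepsilon}/K$, independently, with probability $\Omega((K/n^{1+\varepsilon})^\theta)$. By the choice of $\theta$ and $\varepsilon$, some interval succeeds with probability tending to $1$. Hence $n_*(\Gamma,\tilde\lambda,s)=\Omega(n^{1+\varepsilon})$, and Theorem 1 applies.

**Overlap in case 1.** Work in the graph with $n$ vertices. Let $\xi_j$ count the unplanted vertices adjacent to the $j$th spine vertex and to no other spine vertex. Since $K=o(n)$, its law tends to $\mathrm{Poi}(\lambda)$. Counting the embeddings that fix the spine gives
$$L\ge\frac{\prod_j(\xi_j+d)_d}{n\lambda^{K-1}}.$$
Thus, for $K=\omega(\ln n)$,
$$\mathrm{KL}(n,\lambda)\ge k\,(\mathbb E\ln\eta-o(1))-\ln n-O(1)=\Omega(K).$$

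On the other hand, $\mathrm{KL}(n,\lambda_2+1)=o(K)$ by Theorem 2 and Lemma 11. By (1), $\mathbb E_1\sum_e\pi_e^2=\Omega(K)$ at some density in $[\lambda,\lambda_2+1]$.

The estimator adds noise to reach that density and returns the vertices of a posterior copy of $\Gamma$. This copy shares $\Omega(K)$ edges with the planted one in expectation. Their intersection is a forest, so it has at least as many vertices as edges. The overlap is therefore $\Omega(K)$. ∎
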